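# An optimal deterministic explicit scheme for variational inequalities with a sum of bounded monotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A_1,\dots,A_m$ be monotone mappings, bounded in norm by $G$, on a closed convex set $C$ of radius at most $R$ in a real Hilbert space. No continuity is assumed. We construct a deterministic explicit scheme which solves the variational inequality for their mean to gap $\varepsilon\le GR$ with
$$O\big(mGR/\varepsilon+G^2R^2/\varepsilon^2\big)$$
evaluations of the individual mappings. The classical deterministic schemes need order $mG^2R^2/\varepsilon^2$. The same bound holds for minimizing a mean of $m$ convex $G$-Lipschitz functions by subgradients. For both problems it is optimal among all deterministic methods when $C$ is an infinite-dimensional ball and $\varepsilon\le GR/50$. For the maximum of $m$ such functions we obtain the bound with one extra factor $\ln(2m)$ in the first term. The scheme selects the order of the evaluations so that each mapping is evaluated at points with nearly the same barycenter. As an application, for bounded $C$ and hemicontinuous $A_i$, we approximate the minimum-norm common point, assumed to exist, of the solution set and the fixed point set of a Lipschitzian pseudocontractive mapping.

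**MSC:** 47H05; 47J20; 47J25; 90C25; 90C60

**Keywords:** monotone mappings; explicit schemes; incremental methods; oracle complexity; vector balancing; pseudocontractive mappings

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $A:C\to2^H$ is *monotone* if
$$\langle a-b,x-y\rangle\ge0\quad\text{whenever }a\in Ax,\ b\in Ay.$$
A mapping $T:C\to C$ is *pseudocontractive* if $I-T$ is monotone, and $F(T)$ denotes its fixed point set. A single-valued mapping is *hemicontinuous* if it is weakly continuous along segments.

We consider monotone mappings $A_1,\dots,A_m:C\to2^H$ and a constant $G>0$ such that
$$A_ix\ne\emptyset\quad\text{and}\quad\|a\|\le G\quad\text{for all }x\in C,\ a\in A_ix, \tag{1.1}$$
and we put $A=\frac1m\sum_iA_i$. The set $\mathrm{VI}(C,A)$ consists of the points $x\in C$ for which some $a\in Ax$ satisfies $\langle a,u-x\rangle\ge0$ for all $u\in C$. These are the zeros of $A+N_C$, where $N_C$ is the normal cone. When $C$ lies within distance $R$ of a starting point, accuracy is measured by
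$$\operatorname{Gap}(x)=\sup\{\langle a,x-u\rangle:u\in C,\ a\in Au\}.$$
For hemicontinuous $A$, Minty's lemma says that the gap vanishes exactly on $\mathrm{VI}(C,A)$.

We speak of the *convex case* when, in addition, there are convex functions $f_i:C\to\mathbb R$ with
$$f_i(u)\ge f_i(x)+\langle a,u-x\rangle\quad\text{for all }x,u\in C,\ a\in A_ix. \tag{1.2}$$
Each $f_i$ is then $G$-Lipschitz, and one wishes to minimize $f=\frac1m\sum_if_i$ or $\max_if_i$.

An *evaluation* takes an index $i$ and a point $x\in C$ and returns some element of $A_ix$. In the convex case it also returns $f_i(x)$. A scheme is *explicit* if it has no other access to the $A_i$. It is *deterministic* if each query, and the output in $C$, is a function of the earlier answers.

Shahzad and Zegeye [1] sought an explicit scheme for a common point of the fixed points of a Lipschitzian pseudocontraction $T$ and the zeros of a sum of two monotone mappings $B_1,B_2$. Under conditions on the coefficients, they proved strong convergence of
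$$y_n=(1-\beta_n)x_n+\beta_nTx_n,\qquad x_{n+1}=P_C\big[(1-\alpha_n)(\theta_nx_n+\delta_nTy_n+\gamma_nT_{\lambda_n}x_n)\big] \tag{1.3}$$
to the common point of minimum norm. If $B_1$ is inverse strongly monotone, $T_\lambda$ is a forward-backward step. Without this assumption [1, Theorem 3.3], $T_\lambda$ is the resolvent of the whole sum, and computing it is again a problem about a sum of monotone mappings. This leads one to ask what such a sum costs when it is treated explicitly.

The classical answer is the averaged iteration of Bruck [2] and Nemirovsky and Yudin [3],
$$x_{n+1}=P_C(x_n-\lambda a_n),\qquad a_n\in Ax_n.$$
It reaches accuracy $\varepsilon$ after $O(mG^2R^2/\varepsilon^2)$ evaluations. Nedić and Bertsekas [4] studied, in the convex case, the incremental iteration
$$x_{n+1}=P_C(x_n-\lambda g_n),\qquad g_n\in A_{i_n}x_n. \tag{1.4}$$
For the cyclic order their estimate is of the same size, while a random choice of $i_n$ removes the factor $m$. Random sampling likewise gives expected gap $\varepsilon$ after $O(G^2R^2/\varepsilon^2)$ evaluations of monotone mappings [5].

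In large dimension, order $G^2R^2/\varepsilon^2$ evaluations are necessary already for $m=1$ [3]. Woodworth and Srebro determined the deterministic complexity when resolvents are available as well.

**Theorem WS** [6] *Let $m\ge2$, and consider deterministic methods with access to the values, subgradients and proximal mappings of $m$ convex $G$-Lipschitz functions on a ball of radius $R$. If $\varepsilon/(GR)$ is small enough and the dimension is large enough, the number of calls needed to minimize their mean to accuracy $\varepsilon$ has order $mGR/\varepsilon$.*

For explicit deterministic schemes, with $G=R=1$, this leaves the whole range between $m/\varepsilon+1/\varepsilon^2$ and $m/\varepsilon^2$. As far as we know, the upper end has not been improved in general.

- The sliding method of Lan, Lee and Zhou [7] uses $O(1/\varepsilon)$ rounds of communication, but order $1/\varepsilon^2$ subgradients of each component.
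- Lu, Guo and De Sa [8] improve the order of evaluation by balancing gradients, under a smoothness assumption.
- The optimal finite-sum method of Zhou [9] for monotone inclusions is randomized and assumes Lipschitz continuity.
- For $\max_if_i$, the bound $m/\varepsilon^2$ was lowered to $m\varepsilon^{-2/3}+\varepsilon^{-2}$, up to logarithms, in [10, 11]; see also [12]. These methods are randomized too.

We are thus led to the following question: *must a deterministic explicit scheme pay the full price $G^2R^2/\varepsilon^2$ for each of the $m$ mappings?*

We show that it need pay this price only once. Theorem 3.1 gives the bound $O(mGR/\varepsilon+G^2R^2/\varepsilon^2)$ for the gap and, in the convex case, for the error in $f$. Corollary 3.5 shows that this is the exact order on an infinite-dimensional ball for $\varepsilon\le GR/50$. In particular, once $\varepsilon\le GR/m$, the bound for random sampling is attained with certainty. Theorem 3.3 treats $\max_if_i$ on a bounded set, with an extra logarithm in the first term.

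The idea is as follows. If $A_i$ is evaluated at $z_i^1,\dots,z_i^K$, with answers $g_i^k$, then monotonicity gives
$$\frac1K\sum_k\langle g_i^k,z_i^k-u\rangle\ge\Big\langle a_i,\frac1K\sum_kz_i^k-u\Big\rangle,\qquad a_i\in A_iu.$$
It therefore suffices to make the $m$ barycenters on the right nearly equal. The values of the $A_i$ cannot be predicted, but the current point is known before an index is chosen for it. So we balance the points. A weak pull toward a moving anchor pays for the imbalance which remains.

Several tools are borrowed. The selection rule is an instance of the method of conditional expectations, as used in balancing games [13, 14]. The anchor term has the form of Halpern's [15], and averaged anchors occur in [7]. We also use the online gradient estimate [16] and, for the maximum, exponential weights with a prediction [17]. The lower bounds adapt the constructions of [3, 6]. The new results are the upper bounds and Lemma 2.2, on which they rest.

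## 2 Preliminaries

Given $v_1,\dots,v_n\in H$ and a nonempty set $U\subset\{1,\dots,n\}$, put
$$s_U=\sum_{j\in U}v_j,\qquad q_U=\sum_{j\in U}\|v_j\|^2,\qquad\Psi(U)=\frac{\|s_U\|^2+3q_U}{\sqrt{|U|}},$$
and let $\Psi(\emptyset)=0$.

**Lemma 2.1** *If $|U|=r\ge1$, then*
$$\frac1r\sum_{j\in U}\Psi(U\setminus\{j\})\le\Psi(U)-r^{-3/2}\|s_U\|^2.$$

*Proof* The right side equals
$$\frac{(r-1)\|s_U\|^2+3rq_U}{r\sqrt r},$$
which settles the case $r=1$. Let $r\ge2$. The mean of $\|s_U-v_j\|^2$ over $j\in U$ is $(1-2/r)\|s_U\|^2+q_U/r$, and the mean of $q_U-\|v_j\|^2$ is $(1-1/r)q_U$. Hence the left side equals
$$\frac{(r-2)\|s_U\|^2+(3r-2)q_U}{r\sqrt{r-1}}.$$
Now compare coefficients, using $r(r-2)^2\le(r-1)^3$ and $(3r-2)^2\le9r(r-1)$. □

All our schemes are built from the following procedure.

**The sweep.** Its data are points $x,y\in C$, a step $\lambda>0$, mappings $B_1,\dots,B_n:C\to2^H$ with nonempty values, and vectors $v_1,\dots,v_n\in H$ with $\sum_jv_j=0$. Start with $z=x$ and $U=\{1,\dots,n\}$. While $U\ne\emptyset$, do the following.

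1. Choose $j\in U$ whose *score*
$$\langle v_j,z-y\rangle+8\lambda\sqrt n\,\Psi(U\setminus\{j\}) \tag{2.1}$$
is at most the mean of the scores over $U$. For instance, take the first minimizer.

2. Put $z_j=z$ and $\alpha_j=1/(4\sqrt{n|U|})$, and obtain $g_j\in B_jz_j$.

3. Remove $j$ from $U$, and replace $z$ by
$$P_C\big[\alpha_jy+(1-\alpha_j)z_j-\lambda g_j\big]. \tag{2.2}$$

At the end, put $x^+=z$ and $y^+=y+\sum_j\alpha_j(z_j-y)$.

Each $B_j$ is evaluated exactly once, and the vectors $v_j$ affect only the order. Since $\sum_{r=1}^nr^{-1/2}\le2\sqrt n$, we have
$$\frac1{4n}\le\alpha_j\le\frac14,\qquad\sum_j\alpha_j\le\frac12. \tag{2.3}$$
In particular, $y^+\in C$.

**Lemma 2.2** *For $u\in C$, let $E(u)=\frac12(\|x-u\|^2+\|y-u\|^2)$, and define $E^+(u)$ in the same way from $x^+,y^+$. Whatever vectors $g_j$ are returned, the sweep satisfies*
$$\begin{aligned}
&\sum_j\langle g_j,z_j-u\rangle+\sum_j\langle v_j,z_j\rangle+\frac1{32\lambda n}\sum_j\|z_j-y\|^2\\
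&\qquad\le\frac{E(u)-E^+(u)}\lambda+\lambda\sum_j\big(\|g_j\|^2+24\|v_j\|^2\big).
\end{aligned} \tag{2.4}$$

*Proof* Write $\xi_j=z_j-y$, and let $z_j'$ be the point (2.2). As $P_C$ is nonexpansive,
$$\begin{aligned}
\|z_j'-u\|^2&\le\|z_j-u-\alpha_j\xi_j-\lambda g_j\|^2\\
&\le\|z_j-u\|^2-2\alpha_j\langle\xi_j,z_j-u\rangle-2\lambda\langle g_j,z_j-u\rangle+2\alpha_j^2\|\xi_j\|^2+2\lambda^2\|g_j\|^2.
\end{aligned}$$
We have $2\langle\xi_j,z_j-u\rangle=\|\xi_j\|^2+\|z_j-u\|^2-\|y-u\|^2$ and $2\alpha_j^2\le\alpha_j/2$. Therefore
$$\begin{aligned}
\|z_j'-u\|^2-\|z_j-u\|^2\le{}&-\alpha_j\big(\|z_j-u\|^2-\|y-u\|^2\big)-\frac{\alpha_j}2\|\xi_j\|^2\\
&-2\lambda\langle g_j,z_j-u\rangle+2\lambda^2\|g_j\|^2.
\end{aligned}$$
Summed in the order of the sweep, the left sides telescope to $\|x^+-u\|^2-\|x-u\|^2$. By (2.3) and convexity,
$$\|y^+-u\|^2-\|y-u\|^2\le\sum_j\alpha_j\big(\|z_j-u\|^2-\|y-u\|^2\big).$$
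Adding these inequalities and dividing by $2\lambda$, we obtain
$$\sum_j\langle g_j,z_j-u\rangle+\frac1{4\lambda}\sum_j\alpha_j\|\xi_j\|^2\le\frac{E(u)-E^+(u)}\lambda+\lambda\sum_j\|g_j\|^2. \tag{2.5}$$

Next, put $\gamma=8\lambda\sqrt n$, and consider the step at which $j$ is chosen from a set $U$ with $r$ elements. All scores at this step are computed with the same vector $z-y=\xi_j$. The selection rule and Lemma 2.1 give
$$\begin{aligned}
\langle v_j,\xi_j\rangle+\gamma\Psi(U\setminus\{j\})&\le\gamma\Psi(U)+\frac1r\langle s_U,\xi_j\rangle-\gamma r^{-3/2}\|s_U\|^2\\
&\le\gamma\Psi(U)+\frac{\|\xi_j\|^2}{4\gamma\sqrt r}\\
&=\gamma\Psi(U)+\frac{\alpha_j}{8\lambda}\|\xi_j\|^2.
\end{aligned}$$
Because $\sum_jv_j=0$, we have $\sum_j\langle v_j,\xi_j\rangle=\sum_j\langle v_j,z_j\rangle$ and $\gamma\Psi(\{1,\dots,n\})=24\lambda\sum_j\|v_j\|^2$. Summation over the sweep thus yields
$$\sum_j\langle v_j,z_j\rangle\le24\lambda\sum_j\|v_j\|^2+\frac1{8\lambda}\sum_j\alpha_j\|\xi_j\|^2. \tag{2.6}$$
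Add (2.5) and (2.6), and use $\alpha_j\ge1/(4n)$. □

The next lemma is the standard estimate for exponential weights. Let $\mathcal P$ be a nonempty closed convex set of probability vectors in $\mathbb R^m$. Put $\operatorname{Ent}(p)=-\sum_ip_i\ln p_i\in[0,\ln m]$ and
$$\Phi(b)=\max_{p\in\mathcal P}\{\langle p,b\rangle+2\operatorname{Ent}(p)\},\qquad b\in\mathbb R^m.$$

**Lemma 2.3** *If $p$ attains the maximum defining $\Phi(b)$, and $|\Delta_i|\le2$ for all $i$, then*
$$\Phi(b+\Delta)\le\Phi(b)+\sum_ip_i\Delta_i+\frac12\sum_ip_i\Delta_i^2.$$

*Proof* Let $q\in\mathcal P$. The derivative of the maximized function at $p$ in the direction $q-p$ is nonpositive. It would be $+\infty$ if $q_i>0=p_i$ for some $i$, so the support of $q$ lies in that of $p$. The condition on the derivative then reads $\langle q-p,b\rangle\le2\sum_{p_i>0}(q_i-p_i)\ln p_i$. With Jensen's inequality this gives
$$\langle q,b+\Delta\rangle+2\operatorname{Ent}(q)\le\Phi(b)+2\sum_{q_i>0}q_i\ln\frac{p_ie^{\Delta_i/2}}{q_i}\le\Phi(b)+2\ln\sum_ip_ie^{\Delta_i/2}.$$
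Finally, use $e^t\le1+t+t^2$ for $|t|\le1$, and $\ln(1+t)\le t$. □

The remaining lemmas are known and are needed only in Section 4.

**Lemma 2.4** ([18]; [1, Lemma 2.3 and (3.3), (3.4)]) *Let $T:C\to C$ be an $L$-Lipschitzian pseudocontraction.*

(i) *$F(T)$ is closed and convex. If $x_n\in C$, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $x\in F(T)$.*

(ii) *Let $0<\beta<1/(1+\sqrt{1+L^2})$ and $Sx=(1-\beta)x+\beta T((1-\beta)x+\beta Tx)$. Then $c=\beta^2(1-2\beta-L^2\beta^2)$ is positive, and*
$$\|Sx-p\|^2\le\|x-p\|^2-c\|x-Tx\|^2\qquad(x\in C,\ p\in F(T)).$$

**Lemma 2.5** [19] *If $A:C\to H$ is monotone and hemicontinuous, then $A+N_C$ is maximal monotone. Consequently, $J=(I+A+N_C)^{-1}:H\to C$ is firmly nonexpansive, and its fixed point set is $\mathrm{VI}(C,A)$.*

**Lemma 2.6** [20] *Let $s_n\ge0$ and $s_{n+1}\le(1-\theta_n)s_n+\theta_n\tau_n$, where $\theta_n\in(0,1)$, $\theta_n\to0$, $\sum\theta_n=\infty$ and $\limsup\tau_n\le0$. Then $s_n\to0$.*

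## 3 Main results

We give $H^m$ the inner product $\langle v,b\rangle=\sum_i\langle v_i,b_i\rangle$. Let $\Pi$ be the projection onto its closed ball of radius $G\sqrt m$ about the origin.

**Theorem 3.1** *Let $A_1,\dots,A_m$ be monotone mappings satisfying (1.1). Let $x_0\in C$, $R>0$ and $K\in\mathbb N$, and put*
$$N=mK,\qquad\lambda=\frac R{G\sqrt{25N+8m^2}}.$$
*Start from $x^1=y^1=x_0$ and $v^1=0\in H^m$. For $k=1,\dots,K$, perform a sweep with data $x^k,y^k,\lambda,A_1,\dots,A_m,v^k$. Denote its points by $z_i^k$ and its final pair by $x^{k+1},y^{k+1}$, and set*
$$\bar z^k=\frac1m\sum_iz_i^k,\qquad\delta^k=(z_i^k-\bar z^k)_{i=1}^m,\qquad v^{k+1}=\Pi\Big(v^k+\frac{\delta^k}{16\lambda m}\Big). \tag{3.1}$$
*The scheme makes $N$ evaluations. For every $u\in C$ with $\|u-x_0\|\le R$ and every $a\in Au$, the point $\hat x=\frac1K\sum_k\bar z^k\in C$ satisfies*
$$\langle a,\hat x-u\rangle\le GR\Big(\frac{10}{\sqrt N}+\frac{6m}N\Big). \tag{3.2}$$
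*In the convex case, $f(\hat x)-f(u)$ obeys the same bound.*

*Proof* The components of $\delta^k$ sum to zero, and $\Pi$ multiplies each vector by a scalar. Hence $\sum_iv_i^k=0$ for all $k$, and the sweeps are well defined. Let $g_i^k\in A_iz_i^k$ be the answers received.

Put $\eta=1/(16\lambda m)$. We have
$$\langle v^k,\delta^k\rangle=\sum_i\langle v_i^k,z_i^k\rangle,\qquad\|\delta^k\|^2\le\sum_i\|z_i^k-y^k\|^2,\qquad\|v^k\|^2\le mG^2.$$
The middle inequality holds because the mean minimizes the sum of squared distances. Summing (2.4) over $k$, we get
$$\sum_{k,i}\langle g_i^k,z_i^k-u\rangle+\sum_k\Big(\langle v^k,\delta^k\rangle+\frac\eta2\|\delta^k\|^2\Big)\le\frac{R^2}\lambda+25\lambda NG^2. \tag{3.3}$$

Let $b\in H^m$ be any vector with $\|b\|^2\le mG^2$. Since $\Pi b=b$, (3.1) gives
$$\|v^{k+1}-b\|^2\le\|v^k-b\|^2+2\eta\langle v^k-b,\delta^k\rangle+\eta^2\|\delta^k\|^2,$$
and so
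$$\sum_k\langle b,\delta^k\rangle\le8\lambda m^2G^2+\sum_k\Big(\langle v^k,\delta^k\rangle+\frac\eta2\|\delta^k\|^2\Big). \tag{3.4}$$
Note that $\sum_k\delta_i^k=\sum_k(z_i^k-\hat x)$. From (3.3), (3.4) and the choice of $\lambda$ we obtain
$$\begin{aligned}
\frac1N\sum_{k,i}\Big[\langle g_i^k,z_i^k-u\rangle+\langle b_i,z_i^k-\hat x\rangle\Big]&\le\frac{2GR\sqrt{25N+8m^2}}N\\
&\le GR\Big(\frac{10}{\sqrt N}+\frac{6m}N\Big).
\end{aligned} \tag{3.5}$$
The scheme does not depend on $u$ or $b$, so both may be chosen after the run.

Write $a=\frac1m\sum_ia_i$ with $a_i\in A_iu$, and take $b_i=-a_i$. By monotonicity, the bracket in (3.5) is at least
$$\langle a_i,z_i^k-u\rangle-\langle a_i,z_i^k-\hat x\rangle=\langle a_i,\hat x-u\rangle.$$
This proves (3.2).

In the convex case, take instead $b_i=-a_i'$ with $a_i'\in A_i\hat x$. Two uses of (1.2) show that the bracket is at least
$$f_i(z_i^k)-f_i(u)-\langle a_i',z_i^k-\hat x\rangle\ge f_i(\hat x)-f_i(u).$$
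Averaging gives the last assertion. □

Thus the right side of (3.2) can be made at most $\varepsilon$ with
$$N\le m+\frac{12mGR}\varepsilon+\frac{400G^2R^2}{\varepsilon^2}. \tag{3.6}$$

When $A$ is $\mu$-strongly monotone, that is, when $A-\mu I$ is monotone for some $\mu>0$, restarting gives an estimate in norm.

**Corollary 3.2** *Let $A_1,\dots,A_m$ be monotone mappings satisfying (1.1). Suppose that $A$ is $\mu$-strongly monotone and that $x^*\in\mathrm{VI}(C,A)$. Given $G$, $\mu$ and $\varepsilon>0$, a deterministic explicit scheme finds a point of $C$ within distance $\varepsilon$ of $x^*$ with*
$$O\Big(\frac{mG}{\mu\varepsilon}+\frac{G^2}{\mu^2\varepsilon^2}\Big)$$
*evaluations.*

*Proof* For $u\in C$ and $a\in Au$ we have $\langle a,u-x^*\rangle\ge\mu\|u-x^*\|^2$. In particular, every point of $C$ is within distance $G/\mu$ of $x^*$.

Suppose that $\|x_0-x^*\|\le\rho\le G/\mu$. Apply Theorem 3.1 with $R=2\rho$ and accuracy $\mu\rho^2/16$. By (3.6), this takes $O(mG/(\mu\rho)+G^2/(\mu\rho)^2)$ evaluations. We claim that $\|\hat x-x^*\|\le\rho/2$.

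Otherwise, let $u$ be the point of the segment $[x^*,\hat x]$ at distance $\rho/4$ from $x^*$. Then $\|u-x_0\|\le2\rho$, and $\hat x-u=t(u-x^*)$ with $t>1$. Hence $\langle a,\hat x-u\rangle>\mu\rho^2/16$ for $a\in Au$, which is a contradiction.

Repeat this for $\rho=2^{-l}G/\mu$, $l=0,1,\dots$, as long as $\rho>\varepsilon$, and sum the two geometric series. □

We turn to the maximum. For $\mathcal P$ as in Lemma 2.3, let
$$f_{\mathcal P}(x)=\max_{p\in\mathcal P}\sum_ip_if_i(x).$$
This includes $\max_if_i$, the mean of the $r$ largest values, and the maximum of the means over given groups of indices.

**Theorem 3.3** *Assume (1.1) and (1.2), and let $C$ have diameter at most $D$, where $0<D<\infty$. For every $K\in\mathbb N$, a deterministic explicit scheme with $3mK$ evaluations produces $\hat x\in C$ such that*
$$f_{\mathcal P}(\hat x)-\inf_Cf_{\mathcal P}\le GD\Big(\frac{10}{\sqrt{mK}}+\frac{161+2\ln m}K\Big). \tag{3.7}$$
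*Hence accuracy $\varepsilon\le GD$ is reached with $O\big(m\ln(2m)\,GD/\varepsilon+G^2D^2/\varepsilon^2\big)$ evaluations.*

*Proof* After rescaling the space and the functions, we may assume that $G=D=1$. Put
$$\lambda=\frac1{160m+5\sqrt{mK}},\qquad\rho(d)=\sqrt{1+\|d\|^2}\quad(d\in H).$$
The function $\rho$ is $1$-Lipschitz, and concavity of the square root gives
$$\rho(d+\delta)\le\rho(d)+\Big\langle\frac d{\rho(d)},\delta\Big\rangle+\frac12\|\delta\|^2. \tag{3.8}$$

*The scheme.* We keep points $x,y\in C$, vectors $d_i\in H$ and numbers $b_i$. Initially $x=y=x_0\in C$, $d_i=0$ and $b_i=1$. Each of $K$ rounds proceeds as follows.

(a) Evaluate $c_i=f_i(y)$ for all $i$, and let $p\in\mathcal P$ attain $\Phi(b+c)$.

(b) Choose integers $n_i\ge1+\lfloor mp_i\rfloor$ with $\sum_in_i=2m$. This is possible because $\sum_i(1+\lfloor mp_i\rfloor)\le2m$. Put
$$w_i=\frac{mp_i}{n_i}\in[0,1],\qquad h_i=\frac{d_i}{\rho(d_i)},\qquad\bar h=\sum_ip_ih_i.$$

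(c) Partition $\{1,\dots,2m\}$ into sets $I_i$ of sizes $n_i$. For $j\in I_i$, let $B_j=w_iA_i$ and $v_j=w_i(h_i-\bar h)$. Then $\sum_jv_j=m\sum_ip_i(h_i-\bar h)=0$. Perform the sweep with these data.

(d) From the points $z_j$ of the sweep, form
$$\zeta_i=\frac1{n_i}\sum_{j\in I_i}z_j,\qquad\varphi_i=\frac1{n_i}\sum_{j\in I_i}f_i(z_j),\qquad\bar z=\sum_ip_i\zeta_i,\qquad\delta_i=\zeta_i-\bar z.$$
Pass to the next round with $x^+$, $y^+$ and
$$d_i^+=d_i+\delta_i,\qquad b_i^+=b_i+\varphi_i+\rho(d_i^+)-\rho(d_i).$$

A round uses $3m$ evaluations. The output $\hat x$ is the mean of the $K$ points $\bar z$.

*One round.* Put
$$\sigma_i^2=\frac1{n_i}\sum_{j\in I_i}\|z_j-y\|^2,\qquad\sigma^2=\sum_ip_i\sigma_i^2.$$
By convexity and $p_i/n_i\le1/m$,
$$\sum_ip_i\|\delta_i\|^2\le\sum_ip_i\|\zeta_i-y\|^2\le\sigma^2\le\frac1m\sum_j\|z_j-y\|^2. \tag{3.9}$$
Let $\Delta=b^+-b-c$. Since $f_i$ and $\rho$ are $1$-Lipschitz and $C$ has diameter at most $1$, we have $|\Delta_i|\le\sigma_i+\|\delta_i\|\le2$. Hence $\sum_ip_i\Delta_i^2\le4\sigma^2$ by (3.9). The choice of $p$ gives $\Phi(b+c)\le\Phi(b)+\langle p,c\rangle$. Applying Lemma 2.3 at $b+c$, and then (3.8) and (3.9), we find
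$$\begin{aligned}
\Phi(b^+)-\Phi(b)&\le\langle p,b^+-b\rangle+2\sigma^2\\
&\le\sum_ip_i\varphi_i+\sum_ip_i\langle h_i,\delta_i\rangle+\frac52\sigma^2.
\end{aligned} \tag{3.10}$$

The three terms on the right correspond to those on the left of (2.4). Indeed, for $u\in C$, (1.2) gives
$$\frac1m\sum_j\langle g_j,z_j-u\rangle\ge\sum_ip_i\big(\varphi_i-f_i(u)\big)\ge\sum_ip_i\varphi_i-f_{\mathcal P}(u).$$
Moreover,
$$\frac1m\sum_j\langle v_j,z_j\rangle=\sum_ip_i\langle h_i-\bar h,\zeta_i\rangle=\sum_ip_i\langle h_i,\delta_i\rangle.$$
With $n=2m$ and $\lambda\le1/(160m)$, (3.9) also gives
$$\frac1m\cdot\frac1{32\lambda n}\sum_j\|z_j-y\|^2\ge\frac{\sigma^2}{64\lambda m}\ge\frac52\sigma^2.$$
Finally, $n_iw_i^2\le mp_i$ and $\|h_i\|\le1$. Thus $\sum_j\|g_j\|^2\le m$ and $\sum_j\|v_j\|^2\le m\sum_ip_i\|h_i-\bar h\|^2\le m$. Dividing (2.4) by $m$ and inserting it in (3.10), we conclude that
$$\Phi(b^+)-\Phi(b)\le f_{\mathcal P}(u)+\frac{E(u)-E^+(u)}{\lambda m}+25\lambda. \tag{3.11}$$

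*Summation.* Initially $\Phi(b)\le1+2\ln m$ and $E(u)\le1$. Mark the quantities of round $k$ by a superscript, and let $b,d_i$ now denote the final values. Then
$$\frac1K\sum_k\zeta_i^k=\hat x+\frac{d_i}K,\qquad b_i=\sum_k\varphi_i^k+\rho(d_i).$$
As $f_i$ is convex and $1$-Lipschitz, $Kf_i(\hat x)\le\sum_k\varphi_i^k+\|d_i\|\le b_i$. Therefore $Kf_{\mathcal P}(\hat x)\le\Phi(b)$. Summing (3.11) now yields
$$f_{\mathcal P}(\hat x)-f_{\mathcal P}(u)\le\frac{1+2\ln m}K+\frac1{\lambda mK}+25\lambda.$$
Substituting the value of $\lambda$ gives (3.7). □

For function values of the mean, the two lower bounds below are due, up to constants, to Nemirovsky and Yudin [3] and to Woodworth and Srebro [6]. We give versions of their constructions which also cover the gap and the maximum.

**Theorem 3.4** *Let $N\ge1$ and $\dim H\ge2N+2$, and let $C$ be the closed ball of radius $R$ about the origin. For each deterministic method with at most $N$ evaluations, there are $f_i\ge0$ and $A_i$ satisfying (1.1) and (1.2), such that the $f_i$ have a common zero in $C$ and the output $\hat x$ satisfies*
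$$2\operatorname{Gap}(\hat x)\ge f(\hat x)\ge GR\max\Big\{\frac1{\sqrt{N+1}},\ \frac1{20}\min\Big(1,\frac mN\Big)\Big\}. \tag{3.12}$$

*Proof* We may assume that exactly $N$ evaluations are made, at points $x_1,\dots,x_N$. Put $x_{N+1}=\hat x$. We distinguish two cases, according to which term attains the maximum in (3.12).

*Case 1. The first term attains it.* Let $\tau=R/\sqrt{N+1}$. When $x_t$ is announced, choose a unit vector $e_t$ orthogonal to $x_1,\dots,x_t$ and $e_1,\dots,e_{t-1}$. For every $i$, set
$$f_i(x)=G\max\{0,\tau-\langle x,e_1\rangle,\dots,\tau-\langle x,e_{N+1}\rangle\}.$$
If $f_i(x)>0$, let $A_ix=-Ge_s$, where $s$ is the least maximizing index. Otherwise let $A_ix=0$.

At $x_t$ all terms with index $s\ge t$ equal $\tau$. The answer therefore depends only on $e_1,\dots,e_t$, and the construction is consistent. The point $x^*=\tau\sum_te_t\in C$ is a common zero, and $f(\hat x)\ge G\tau$.

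*Case 2. The second term is larger.* Then $m\ge2$. Divide the evaluations into $k=\lceil N/\lfloor m/2\rfloor\rceil$ consecutive blocks of length at most $\lfloor m/2\rfloor$. Note that $k\le N$ and $k+1\le3N/m+2\le5\max(1,N/m)$.

Fix a unit vector $e_0$. At the end of block $r$, choose a unit vector $e_r$ orthogonal to $e_0,\dots,e_{r-1}$ and to all points queried so far. Choose $e_k$ orthogonal to $\hat x$ as well. With $\tau=R/\sqrt{k+1}$, put
$$\ell_0(x)=\langle x,e_0\rangle-\tau,\qquad\ell_r(x)=\langle x,e_r-e_{r-1}\rangle\quad(1\le r\le k).$$
Let $Q_i$ consist of $0$ and those $r\in\{1,\dots,k\}$ for which the index $i$ is not used in block $r$. Define
$$f_i(x)=\frac G2\Big(\sum_{r\in Q_i}\ell_r(x)^2\Big)^{1/2}.$$
These functions are convex. They are $G$-Lipschitz because $t_0^2+\sum_{r\ge1}(t_r-t_{r-1})^2\le4\sum_{r\ge0}t_r^2$ for real $t_r$. Let $A_ix=\nabla f_i(x)$ if $f_i(x)>0$, and $A_ix=0$ otherwise.

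For a query $(i,x)$ in block $r$, we have $r\notin Q_i$ and $\ell_s(x)=0$ for $s>r$. The answer thus involves only terms with $s<r$, which are already determined. So this construction is consistent too, and $x^*=\tau\sum_re_r\in C$ is a common zero.

Each $r$ belongs to at least $m/2$ of the sets $Q_i$, and $\sum_{r=0}^k\ell_r(\hat x)=-\tau$. By the Cauchy–Schwarz inequality,
$$f(\hat x)\ge\frac G{2m\sqrt{k+1}}\sum_i\sum_{r\in Q_i}|\ell_r(\hat x)|\ge\frac{G\tau}{4\sqrt{k+1}}=\frac{GR}{4(k+1)}\ge\frac{GR}{20}\min\Big(1,\frac mN\Big).$$

In both cases $f$ is a positively homogeneous function of $x-x^*$. For $u=(\hat x+x^*)/2$ and $a\in Au$, it follows that
$$\operatorname{Gap}(\hat x)\ge\langle a,\hat x-u\rangle=\langle a,u-x^*\rangle\ge f(u)=\tfrac12f(\hat x).$$
This completes the proof. □

**Corollary 3.5** *Let $C$ be a closed ball of radius $R$ in an infinite-dimensional Hilbert space, and let $0<\varepsilon\le GR/50$. The least number of evaluations with which a deterministic method guarantees $\operatorname{Gap}(\hat x)\le\varepsilon$ for all monotone $A_1,\dots,A_m$ satisfying (1.1) is*
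$$\Theta\Big(\frac{mGR}\varepsilon+\frac{G^2R^2}{\varepsilon^2}\Big),$$
*with absolute constants. The same holds for $f(\hat x)-\min_Cf\le\varepsilon$ in the convex case. For $\max_if_i$ the same lower bound holds, and it is attained up to a factor $\ln(2m)$ in the first term.*

*Proof* The upper bounds are (3.6) and Theorem 3.3. In Theorem 3.4, both $f$ and $\max_if_i\ge f$ have minimum zero. Since $2\varepsilon<GR/20$, each of the three guarantees and (3.12) force $N\ge mGR/(40\varepsilon)$ and $N+1\ge G^2R^2/(4\varepsilon^2)$. □

## 4 Applications

We return to the common point problem of [1]. Let $C$ have diameter at most $D<\infty$, and let $A_1,\dots,A_m:C\to H$ be monotone, hemicontinuous and bounded by $G$. Let $J$ be the resolvent in Lemma 2.5.

For $w\in C$, the point $Jw$ solves the variational inequality for the mean of the mappings $x\mapsto A_ix+x-w$. These are $1$-strongly monotone and bounded by $G+D$. Corollary 3.2 therefore computes the resolvent of the sum to accuracy $\varepsilon$ with
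$$O\big(m(G+D)/\varepsilon+(G+D)^2/\varepsilon^2\big) \tag{4.1}$$
evaluations. This can be inserted into an outer iteration of the type (1.3).

**Theorem 4.1** *Let $C$ and $A_1,\dots,A_m$ be as above, and let $T:C\to C$ be an $L$-Lipschitzian pseudocontraction with $\mathcal F=F(T)\cap\mathrm{VI}(C,A)\ne\emptyset$. Let $0<\beta<1/(1+\sqrt{1+L^2})$. Let $\theta_n\in(0,1)$ and $\varepsilon_n>0$ satisfy $\theta_n\to0$, $\sum\theta_n=\infty$ and $\varepsilon_n/\theta_n\to0$. Starting from $w_1\in C$, use Corollary 3.2 to compute $z_n\in C$ with $\|z_n-Jw_n\|\le\varepsilon_n$, and set*
$$\begin{cases}y_n=(1-\beta)z_n+\beta Tz_n,\\ w_{n+1}=P_C\big[(1-\theta_n)\big((1-\beta)z_n+\beta Ty_n\big)\big].\end{cases}$$
*Then $\{w_n\}$ converges strongly to the point of $\mathcal F$ of least norm. Step $n$ uses two values of $T$, and its number of evaluations of the $A_i$ is given by (4.1) with $\varepsilon=\varepsilon_n$.*

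*Proof* The restriction of $J$ to $C$ is nonexpansive, so Lemma 2.4(i) applies to it as well as to $T$. Thus $\mathcal F$ is closed and convex. Let $p=P_{\mathcal F}0$. With $S$ and $c$ as in Lemma 2.4(ii), put
$$s_n=\|w_n-p\|^2,\qquad t_n=(1-\theta_n)Sz_n,\qquad r_n=\|w_n-Jw_n\|^2+c\|z_n-Tz_n\|^2.$$
We have $\|z_n-p\|^2\le\|Jw_n-p\|^2+2D\varepsilon_n$. Firm nonexpansiveness of $J$ and Lemma 2.4(ii) then give
$$\|Sz_n-p\|^2\le s_n-r_n+2D\varepsilon_n.$$
Since $t_n-p=(1-\theta_n)(Sz_n-p)-\theta_np$, the inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ yields
$$s_{n+1}\le\|t_n-p\|^2\le(1-\theta_n)s_n+\theta_n\tau_n,$$
where
$$\tau_n=2\langle-p,t_n-p\rangle+\frac{2D\varepsilon_n}{\theta_n}-\frac{1-\theta_n}{\theta_n}r_n.$$

Suppose that $\tau_n\ge\tau>0$ along a subsequence. The first two terms of $\tau_n$ are bounded, so $r_n\to0$ along it. As $\|Sz_n-z_n\|\le\beta(1+\beta L)\|z_n-Tz_n\|$, both $z_n-w_n$ and $t_n-w_n$ tend to zero along it. After a further extraction, $w_n$, $z_n$ and $t_n$ have a common weak limit $w$, and $w\in\mathcal F$ by Lemma 2.4(i). Then $\tau\le2\langle-p,w-p\rangle\le0$, which is a contradiction.

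Hence $\limsup\tau_n\le0$, and Lemma 2.6 gives $w_n\to p$. □

Taking for $\mathcal P$ the set of all probability vectors in Theorem 3.3, we obtain a result on convex feasibility.

**Corollary 4.2** *Assume (1.1) and (1.2). Let $C$ have diameter at most $D<\infty$ and contain a point at which all $f_i$ are nonpositive. For $0<\varepsilon\le GD$, a deterministic explicit scheme finds $\hat x\in C$ with $f_i(\hat x)\le\varepsilon$ for every $i$, using $O\big(m\ln(2m)\,GD/\varepsilon+G^2D^2/\varepsilon^2\big)$ evaluations.*

**Remark 4.3** The choice of the order is cheap. For $|U|=r\ge2$, the score (2.1) equals
$$\langle v_j,z-y-\kappa s_U\rangle-\kappa\|v_j\|^2,\qquad\kappa=16\lambda\sqrt{n/(r-1)},$$
plus a number independent of $j$. Place the indices at the leaves of a balanced binary tree. At each node, store the number of unused indices below it and the sums of their $v_j$ and $\|v_j\|^2$. Descending always to a nonempty child with the least mean score, we reach an admissible index. Theorem 3.1 thus needs one projection onto $C$ and, on average, $O(\ln(2m))$ vector operations per evaluation. It stores $O(m)$ vectors.

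**Remark 4.4** Theorem 3.1 improves the deterministic bound $O(mG^2R^2/\varepsilon^2)$ of [3, 4] by a factor of order $\min\{m,GR/\varepsilon\}$. For $m\le GR/\varepsilon$ it matches the bound for the random version of (1.4). For $m\ge GR/\varepsilon$ it matches Theorem WS, so in this range proximal mappings do not reduce the order of the deterministic complexity. We do not know whether the logarithm in Theorem 3.3 can be removed.

**Remark 4.5** On bounded sets, Theorem 4.1 replaces the inverse strong monotonicity in [1, Theorem 4.1] by monotonicity, boundedness and hemicontinuity. Unlike [1, Theorem 3.3], it does not take the resolvent of a sum as given. Its outer convergence argument is standard; the new part is the deterministic cost (4.1) of each step.
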